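\documentclass[12pt,twoside,reqno]{amsart}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{mathptmx,amsmath,amssymb,amsfonts,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Oracle complexity under level-set error bounds]
{The oracle complexity of minimization under the level-set subdifferential error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Wang, Li, Hu, Li and Li showed that the level-set subdifferential error bound (LSEB) passes to Moreau envelopes and that, for prox-regular functions, it implies the Kurdyka-{\L}ojasiewicz (KL) property with a loss in the exponent and the constant. We show that, in high dimension and on a fixed level set, no algorithm avoids this loss in the worst case. We first construct a smooth function with a single critical point that hides a long chain of directions in a small ball. Then we consider functions with an $L$-Lipschitz $p$th derivative that satisfy the LSEB with exponent $\gamma\ge1$ and constant $\mu$ on the initial level set. Up to factors depending on $p$ and $\gamma$, the dimension-free $p$th-order oracle complexity of reducing the gap from $\Delta$ to $\varepsilon$ is $\int_\varepsilon^\Delta K(v)\,dv/v$, where $K(v)=(L\mu)^{(p+1)/p}(v/L)^{1-\gamma/p}$, provided that $K$ and $\Delta/\varepsilon$ exceed a constant. For $p=\gamma=1$ this is $(L\mu)^2\log(\Delta/\varepsilon)$, whereas the corresponding KL property gives $L\mu\log(\Delta/\varepsilon)$. The lower bound holds for randomized algorithms and, when $p=1$, even if every Moreau envelope with parameter at most $1/L$ is available. Finally, two examples compare the result with known estimates.}

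\section{Introduction}

Error bounds are a standard way to obtain rates of convergence without convexity \cite{LuoTseng,Karimi,LiPong}. Two of them concern us here. The Kurdyka-{\L}ojasiewicz (KL) property bounds the gap in function value by the size of the subgradients. The level-set subdifferential error bound (LSEB) of Zhu et al.\ \cite{Zhu} bounds the distance to a level set by the same quantity. The LSEB is the weaker condition: the KL property with exponent $\gamma/(1+\gamma)$ implies the LSEB with exponent $\gamma$, see \cite{Bai}.

As for the converse, Wang et al.\ \cite[Proposition 3.1 (b)]{Wang} proved that, for a prox-regular function with constant $\rho$, the LSEB with exponent $\gamma\ge1$ and constant $\mu$ gives a KL inequality with exponent $\gamma/2$. For $\gamma=1$ their inequality is
\begin{equation}\label{conv}
f(x)-f(\bar x)\le\Big(\mu+\frac{\rho}{2}\mu^2\Big)\,d^2\big(0,\partial f(x)\big).
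\end{equation}
They also proved that the Moreau envelope inherits the LSEB with the same exponent $\gamma \ge 1$ \cite[Theorem 4.1]{Wang}, as it inherits KL exponents of at least $1/2$ \cite{YuLiPong}. Passing from the KL property to the LSEB and back therefore squares the condition number when $\gamma=1$ and worsens the exponent when $\gamma>1$. The same square occurs in \cite{Karimi,Liao}. For $C^2$ functions it disappears on small enough neighborhoods of a minimizer \cite{Rebjock}, but these neighborhoods depend on the function. This leaves open whether the loss belongs to the proof or to the problem. Perhaps a better algorithm, or one that works with Moreau envelopes, is as fast under the LSEB as under the KL property.

The known lower bounds do not decide this. Under the KL property, gradient descent is optimal among deterministic first-order methods. This was shown by Yue et al.\ \cite{YueFangLin} for the exponent $1/2$ and by Masiha et al.\ \cite{Masiha} for exponents in $(1/2,1]$. Read as bounds for the LSEB, their results give the orders $L\mu\log(1/\varepsilon)$ and $\varepsilon^{-(\gamma-1)/(\gamma+1)}$, while the upper bounds are $(L\mu)^2\log(1/\varepsilon)$ and $\varepsilon^{-(\gamma-1)}$. Guille-Escuret et al.\ \cite{Guille} obtained a lower bound that is quadratic in the condition number, but for functions whose gradients need not be Lipschitz continuous. Carmon et al.\ \cite{Carmon} determined the complexity of finding stationary points for every order of smoothness, with no error bound imposed.

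In this paper we close the gap, for every order of smoothness $p\ge1$ and every exponent $\gamma\ge1$. The LSEB is imposed on the initial level set, the dimension is unrestricted, and the problem is assumed to be ill-conditioned in the sense of \eqref{regime} below. Then the number of queries needed to reduce the gap from $\Delta$ to $\varepsilon$ has the order
\[
(L\mu)^{\frac{p+1}{p}}\Big(\frac{\Delta}{L}\Big)^{1-\frac{\gamma}{p}}\ \ (\gamma<p),\qquad
(L\mu)^{\frac{p+1}{p}}\log\frac{\Delta}{\varepsilon}\ \ (\gamma=p),\qquad
(L\mu)^{\frac{p+1}{p}}\Big(\frac{L}{\varepsilon}\Big)^{\frac{\gamma}{p}-1}\ \ (\gamma>p).
\]
The lower bounds hold for randomized algorithms and for $C^\infty$ functions with exactly one critical point. For $p=1$ they survive access to all Moreau envelopes with parameter at most $1/L$. So, on a fixed level set, the rates that follow from the conversion in \cite{Wang} can be improved by a constant factor at most.

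The upper bounds come from standard arguments \cite{Zhu,NP,Birgin,YueZhouSo}; our contribution is the lower bound. It uses a chain of hidden random directions, as in \cite{NY,WS,Carmon}, and a sequence of shrinking scales, as in \cite{YueFangLin}. The new difficulty is that the LSEB allows a small gradient only near a minimizer, and a long chain travels far. We fold the chain into a bounded set by running it as a binary counter, which erases its completed parts, and we do so without creating critical points. Long hidden paths in bounded regions appear in a different form in lower bounds for fixed points \cite{HPV}.

Section \ref{s2} fixes the notation and the oracle models. Section \ref{s3} constructs the folded chain. Section \ref{s4} proves the complexity bounds and gives corollaries and examples. Section \ref{s5} contains concluding remarks.

\section{Preliminaries}\label{s2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\bar B(x,r)$ for a closed ball, and $d(x,S)$ for the distance from $x$ to $S$. The limiting subdifferential of $f$ is $\partial f$, see \cite{RW}. The Moreau envelope and the proximal mapping are
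\[
e_\lambda f(x):=\inf_w\Big\{f(w)+\frac1{2\lambda}\|w-x\|^2\Big\},\qquad
P_\lambda f(x):=\mathop{\rm argmin}_w\Big\{f(w)+\frac1{2\lambda}\|w-x\|^2\Big\}.
\]
The $k$th derivative $\nabla^kf$ carries the operator norm. For a symmetric form this norm is attained on the diagonal, so it can be estimated along lines. In particular, derivative bounds for radial functions do not depend on the dimension.

Throughout, $p\ge1$ is an integer, $q:=p+1$ and $\gamma\ge1$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p$ in Section \ref{s3}, and only on $p$ and $\gamma$ elsewhere. We write $X\asymp Y$ if $cY\le X\le CY$.

\begin{definition}
Let $\mu,\Delta>0$. The class $\mathcal E(\gamma,\mu,\Delta)$ consists of the proper and closed functions $f:\R^n\to(-\infty,\infty]$, with $n$ arbitrary, such that $S:=\mathop{\rm argmin}f$ is nonempty, $f(0)-f^*\le\Delta$ for $f^*:=\min f$, and
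\begin{equation}\label{lseb}
d^\gamma(x,S)\le\mu\,d\big(0,\partial f(x)\big)\qquad\text{whenever } f^*<f(x)\le f(0).
\end{equation}
\end{definition}

Inequality \eqref{lseb} is the LSEB of \cite{Zhu,Wang} at the level $f^*$. A complexity bound needs a specified region on which it holds, and we use the initial level set, as in \cite{Masiha}.

\begin{definition}
Let $L>0$. We consider two models.
\begin{enumerate}
\item[(T)] The function $f\in\mathcal E(\gamma,\mu,\Delta)$ is $C^p$ and $\nabla^pf$ is $L$-Lipschitz. A query $x$ returns $f(x),\nabla f(x),\dots,\nabla^pf(x)$.
\item[(M)] The function $f\in\mathcal E(\gamma,\mu,\Delta)$ is arbitrary and we set $p=1$. A query $(x,\lambda)$ with $0<\lambda\le1/L$ returns $e_\lambda f(x)$ and a point of $P_\lambda f(x)$.
\end{enumerate}
The complexity $N(\varepsilon)$ of a model is the least $N$ with the following property. For every $n$ there is a randomized algorithm that, for every admissible $f$ on $\R^n$, makes at most $N$ queries and outputs $x$ with $f(x)-f^*\le\varepsilon$ with probability at least $1/2$.
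\end{definition}

Algorithms are measurable, and computation between queries is free. The lower bound will be proved for a \emph{strong oracle}. It returns the value and all derivatives of $f$ at $x$ or, if $p=1$ and the algorithm so chooses, those of $e_\lambda f$ at $x$ for any $\lambda\in(0,1/L]$. For our functions $e_\lambda f$ is smooth and $P_\lambda f(x)=\{x-\lambda\nabla e_\lambda f(x)\}$, so this oracle can simulate both models.

Finally, for $0<\varepsilon<\Delta$ we put
\begin{equation}\label{K}
K(v):=(L\mu)^{q/p}\Big(\frac vL\Big)^{1-\gamma/p},\qquad I:=\int_\varepsilon^\Delta K(v)\,\frac{dv}{v}.
\end{equation}

\section{The construction of a folded chain}\label{s3}

Fix a nonincreasing $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$. Put $\alpha(\tau):=1-\chi(\tau-2)$, so that $\alpha=0$ on $(-\infty,4]$ and $\alpha=1$ on $[5,\infty)$. Fix also $C^\infty$ functions $\beta,\omega$ that vanish near $-\infty$, have derivatives in $[0,1]$, and satisfy
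\[
\beta'=1\text{ on }[-1,5],\quad \mathop{\rm supp}\beta'\subseteq[-2,6],\qquad
\omega'=1\text{ on }[2,5],\quad \mathop{\rm supp}\omega'\subseteq[1,6].
\]
Both take values in $[0,8]$.

Let $H\ge0$ be an integer and consider the complete binary tree of height $H$, with its leaves on level $0$. Number its $m:=2^{H+1}-1$ nodes recursively: first the left subtree, then the right subtree, then the root. Put
\[
r_\ell:=2^{(\ell-H)/q}\quad(0\le\ell\le H),\qquad g:=r_0^p,
\]
and write $r(i):=r_\ell$ if node $i$ lies on level $\ell$.

A vector indexed by a tree of height $\ell\ge1$ has the form $z=(z^-,z^+,t)$, where $z^\pm$ belong to the two subtrees and $t$ to the root. Let $\tau:=t/r_\ell$, and let $\tau_\pm$ be the last entry of $z^\pm$ divided by $r_{\ell-1}$. Define $M_0:=8gr_0$, $M_\ell:=2M_{\ell-1}+16gr_\ell$, $W_0(t):=gr_0\beta(t/r_0)$ and
\begin{align*}
Q_\ell(z)&:=W_{\ell-1}(z^-)+\alpha(\tau_-)\big[W_{\ell-1}(z^+)+\alpha(\tau_+)\,gr_\ell\beta(\tau)\big],\\
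W_\ell(z)&:=\chi(\tau)Q_\ell(z)+\big(1-\chi(\tau)\big)(2M_{\ell-1}+8gr_\ell)+gr_\ell\omega(\tau).
\end{align*}
Finally, let $W:=W_H:\R^m\to\R$.

The function $W$ measures progress. Finishing the left subtree unlocks the right one, and finishing the right one unlocks the root. Once the root variable has grown, $W_\ell$ stops depending on the subtrees, and their variables are free to return to zero.

\begin{lemma}\label{lemW}
The function $W$ has the following properties.
\begin{enumerate}
\item[(a)] $W\ge0$ and $\partial_iW\ge0$ for every $i$.
\item[(b)] If $z_i\ge-r(i)$ for all $i$ and $z_m\le5$, then some $i$ satisfies $z_i\le5r(i)$ and $\partial_iW(z)\ge g$.
\item[(c)] If $z_i<r(i)$, then $\partial_iW(z)\le g$. If moreover $i\ge2$ and $z_{i-1}<r(i-1)$, then $\partial_iW(z)=0$.
\item[(d)] The sum of $z_i^2$ over all $i$ with $\partial_iW(z)\ne0$ is at most $C$.
\item[(e)] $\|\nabla^kW\|\le C$ for $0\le k\le q$.
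\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction, $0\le Q_\ell\le2M_{\ell-1}+8gr_\ell$ and $0\le W_\ell\le M_\ell$. The function $Q_\ell$ is built from nonnegative nondecreasing functions by sums and products. The extra term in $\partial_tW_\ell$ that comes from $\chi'$ is nonnegative by the upper bound on $Q_\ell$. This proves (a). Since $r_\ell^q=2r_{\ell-1}^q$ and $gr_\ell=2^{-\ell p/q}r_\ell^q$, we also have
\begin{equation}\label{Mbound}
gr_\ell\le r_\ell^q,\qquad M_\ell\le16r_\ell^q\sum_{j\ge0}2^{-jp/q}\le Cr_\ell^q.
\end{equation}

(b) We prove the claim for $W_\ell$ under the assumption $\tau\le5$. By (a), any term may be dropped from a partial derivative. For $\ell=0$ the claim holds because $\beta'=1$ on $[-1,5]$. Let $\ell\ge1$. If $\tau\ge2$, then $\partial_tW_\ell\ge g\omega'(\tau)=g$. Otherwise $\chi(\tau)=1$, and there are three cases. If $\tau_-\le5$, apply the induction hypothesis to $z^-$. If $\tau_->5$ and $\tau_+\le5$, then $\alpha(\tau_-)=1$ and we apply it to $z^+$. If both exceed $5$, then $\partial_tW_\ell\ge g\beta'(\tau)=g$.

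(c) The functions $\chi,\alpha,\omega$ are constant on $(-\infty,1]$. Hence, for $z_i<r(i)$, the derivative $\partial_iW$ equals $g\beta'(z_i/r(i))$ times a product of factors in $[0,1]$. For $i\ge2$ one of these factors is $\alpha(z_{i-1}/r(i-1))$. Indeed, if $i$ is not a leaf, then $i-1$ is its right child. If $i$ is a leaf, then it is the first node of the right subtree of some node, and $i-1$ is the left child of that node.

(d) If $\tau_-<4$, then $\alpha(\tau_-)=0$ nearby. If $\tau_->3$, then $W_{\ell-1}(z^-)$ locally depends on $\tau_-$ alone. So near every point, for one choice of the sign,
\begin{equation}\label{local}
W_\ell(z)=X(\tau,\tau_-,\tau_+)+Y(\tau,\tau_-)\,W_{\ell-1}(z^\pm).
\end{equation}
Here $Y$ is $\chi(\tau)$ or $\chi(\tau)\alpha(\tau_-)$, so $0\le Y\le1$ and its derivatives up to order $q$ are bounded by $C$. By \eqref{Mbound}, those of $X$ are bounded by $Cr_\ell^q$. Iterating \eqref{local} shows that $W$ locally depends on at most two variables on each level. Also $\partial_iW=0$ when $|z_i|>6r(i)$. The sum in (d) is therefore at most $72\sum_\ell r_\ell^2\le C$.

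(e) The case $k=0$ follows from \eqref{Mbound}. Fix a unit vector $h\in\R^m$, and let $b_\ell$ be the norm of its entries on levels $\ell$ and $\ell-1$. Then $b_\ell\le1$ and $\sum_\ell b_\ell^2\le2$. Let $w_{\ell,k}$ be the supremum of the absolute value of the $k$th derivative of $W_\ell$ in the direction $h$, taken over all points and all subtrees of height $\ell$. Put $w_{-1,k}:=0$. Along $h$, the variables $\tau,\tau_\pm$ move with speed at most $2b_\ell/r_\ell$. Thus \eqref{local}, \eqref{Mbound} and the Leibniz rule give, for $1\le k\le q$,
\begin{equation}\label{rec}
w_{\ell,k}\le w_{\ell-1,k}+C\sum_{i=1}^{k-1}\Big(\frac{b_\ell}{r_\ell}\Big)^iw_{\ell-1,k-i}+Cb_\ell^kr_\ell^{q-k}.
\end{equation}
The coefficient of $w_{\ell-1,k}$ is $1$ because $0\le Y\le1$.

Put $\sigma_\ell:=\sum_{j\le\ell}b_jr_j/r_\ell$ and $\sigma_{-1}:=0$. This is the convolution of $(b_j)$ with a geometric sequence, so $\sum_\ell\sigma_\ell^2\le C$. We claim that
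\[
w_{\ell,k}\le C\sigma_\ell r_\ell^{q-k}\qquad(1\le k\le p).
\]
If this holds for the orders below $k$, then \eqref{rec} gives $w_{\ell,k}-w_{\ell-1,k}\le Cb_\ell r_\ell^{q-k}$. Summing over the levels and using $q-k\ge1$ proves it for $k$. For $k=q$, inequality \eqref{rec} now gives
\[
w_{\ell,q}-w_{\ell-1,q}\le C(b_\ell\sigma_{\ell-1}+b_\ell^2).
\]
The sum of the right-hand side over $\ell$ is at most $C$ by the Cauchy-Schwarz inequality. Since $r_H=1$, this proves (e).
\end{proof}

Next we add a weak radial force, which returns the freed variables to zero, and make the function radial far from the origin and near its minimizer.

Let $A_0\ge16$ be a constant, depending only on $p$, such that $A_0^2-16^2$ bounds the sum in Lemma \ref{lemW} (d). Put $R:=A_0+3$ and $\kappa:=g/10$. Define $\nu$ and $\phi$ by
\[
\nu'(\tau)=-\chi(2\tau+4),\qquad \phi'(t)=8\big(1-\chi(t+1)\big),\qquad \nu(0)=\phi(0)=0.
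\]
Thus $\nu=0$ on $[-1/2,\infty)$ and $\nu'=-1$ on $(-\infty,-1]$, while $\phi=0$ on $(-\infty,1]$ and $\phi'=8$ on $[2,\infty)$. For $z\in\R^m$ and $t:=z_m$, let
\[
V(z):=g\sum_{i=1}^mr(i)\,\nu\big(z_i/r(i)\big),\qquad E(z):=\chi(t)V(z)-W(z)-\kappa\phi(t)-R^2.
\]
Since $|\nu'(\tau)|\le2|\tau|$ and $g\le r_0$, we have $0\le V(z)\le\|z\|^2$ and $\|\nabla V(z)\|\le2\|z\|$. For $2\le k\le q$ we have $\|\nabla^kV\|\le Cgr_0^{1-k}\le C$. Together with Lemma \ref{lemW}, this gives
\begin{equation}\label{Eprop}
\partial_iE\le0\ \text{ on }\R^m;\qquad E\le0\ \text{ and }\ \|\nabla^kE\|\le C\ \ (0\le k\le q)\ \text{ on }\bar B(0,R).
\end{equation}

Let $a\in\{2,q\}$. Define functions of $\xi\ge0$ by $\zeta(\xi):=\chi(\xi-R+3)$ and
\begin{align*}
\psi'(\xi)&=\zeta(\xi)\kappa\xi+\big(1-\zeta(\xi)\big)q\xi^p,&\psi(R)&=R^q,\\
\eta'(\xi)&=\chi(\xi+1)\big(a\xi^{a-1}-\kappa\xi\big),&\eta(2)&=0.
\end{align*}
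Note that $\zeta=1$ on $[0,R-1]$, $\zeta=0$ on $[R,\infty)$ and $\eta=0$ on $[2,\infty)$. Given orthonormal vectors $u_1,\dots,u_m\in\R^n$, put $z_i:=\langle x,u_i\rangle$, $\bar y:=8u_m$ and
\[
\Phi(x):=\psi(\|x\|)+\zeta(\|x\|)E(z_1,\dots,z_m)+\eta(\|x-\bar y\|).
\]

\begin{lemma}\label{lemPhi}
The function $\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] $\Phi(x)=\|x\|^q$ for $\|x\|\ge R$, and $\Phi(x)-\|x-\bar y\|^a$ is constant on $\bar B(\bar y,1)$.
\item[(b)] $\Phi$ is $C^\infty$ with $\|\nabla^q\Phi\|\le C$, except possibly at $\bar y$ when $a\neq 2$.
\item[(c)] $\|\nabla\Phi(x)\|\ge g/10$ whenever $\|x-\bar y\|\ge1$.
\item[(d)] Let $1\le k\le m$, and suppose that $|z_i|<r_0/2$ for all $i\ge k$. Then $|\partial_kE(z)|\le g$ and
\begin{equation}\label{trunc}
\Phi(x)=\psi(\|x\|)+\zeta(\|x\|)E(z_1,\dots,z_k,0,\dots,0).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
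For $t\ge6$, the function $W$ is constant, $\chi(t)=0$ and $\phi'(t)=8$. Hence
\begin{equation}\label{radial}
\Phi(x)=\frac\kappa2\|x-\bar y\|^2+\eta(\|x-\bar y\|)+\text{const}\qquad(t\ge6,\ \|x\|\le R-1).
\end{equation}
This region contains $\bar B(\bar y,2)$, and (a) follows. Part (b) follows from \eqref{Eprop}, since the $q$th derivative of $\|x\|^q$ is bounded away from the origin by homogeneity.

(c) We distinguish three cases.

\emph{Case 1: $\|x\|\le R-1$ and $t\ge6$.} By \eqref{radial}, the derivative of $\Phi$ with respect to $\xi=\|x-\bar y\|$ is a convex combination of $\kappa\xi$ and $a\xi^{a-1}$. For $\xi\ge1$ it is at least $\kappa$.

\emph{Case 2: $\|x\|\le R-1$ and $t<6$.} Here $\langle\nabla\Phi(x),u_i\rangle=\kappa z_i+\partial_iE(z)$. If $t\ge2$, then for $i=m$ this is at most $6\kappa-8\kappa$. Let $t<2$, so that $\chi(t)=1$. If $z_i<-r(i)$ for some $i$, then the $i$th component is at most $\partial_iV(z)=-g$. Otherwise Lemma \ref{lemW} (b) provides an index whose component is at most $5\kappa-g=-5\kappa$.

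\emph{Case 3: $\|x\|>R-1$.} Here
\[
\nabla\Phi(x)=\kappa_x\,x+\zeta(\|x\|)\sum_{i=1}^m\partial_iE(z)u_i,\qquad
\kappa_x:=\frac{\psi'(\|x\|)+\zeta'(\|x\|)E(z)}{\|x\|}.
\]
We have $\kappa_x\ge\kappa$, because $\zeta'\le0$, and $E\le0$ wherever $\zeta'\ne0$. Extend $u_1,\dots,u_m$ to an orthonormal basis, and let $z_1,\dots,z_n$ be the coordinates of $x$. Call $i$ exceptional if $i<m$ and $\partial_iW(z)\ne0$, or if $i=m$ and $|t|\le16$. Every other index satisfies
\[
|\langle\nabla\Phi(x),u_i\rangle|\ge\kappa|z_i|/2.
\]
Indeed, if $z_i\le0$, then both terms are nonpositive. If $z_i>0$ and $i\ne m$, then the second term vanishes. If $i=m$ and $t>16$, then the component is at least $\kappa t-8\kappa$. The exceptional coordinates have norm at most $A_0$, so $\|\nabla\Phi(x)\|\ge\frac\kappa2(\|x\|-A_0)\ge\kappa$.

(d) On the given convex set, $|t|<1/2$. So the term with $\eta$ vanishes, $\chi(t)=1$ and $\phi(t)=0$. Moreover $\partial_iV=0$ for $i\ge k$. Hence $\partial_iE=-\partial_iW$ for $i\ge k$, and Lemma \ref{lemW} (c) applies.
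\end{proof}

\begin{remark}
An ordinary chain of $m$ orthogonal steps of length $r_0$ ends at distance $r_0\sqrt m$, so only about $r_0^{-2}$ steps fit into a ball of constant radius. The counter fits about $r_0^{-q}$ steps. For $p=1$ these numbers agree, and an ordinary chain like those of \cite{Carmon,YueFangLin} has the right length. For $p\ge2$ it is too short.
\end{remark}

We now nest copies of $\Phi$. Let $J\ge1$ and $H_0,\dots,H_{J-1}\ge0$ be integers, and put $T:=\sum_j(2^{H_j+1}-1)$. Split orthonormal vectors $u_1,\dots,u_T\in\R^n$ into consecutive blocks, block $j$ having $2^{H_j+1}-1$ elements and last element $\bar u_j$. Let $\Phi_j$ be the function built from $H_j$ and block $j$, with $a=q$ for $j<J-1$ and $a=2$ for $j=J-1$. Put
\[
g_j:=2^{-H_jp/q},\qquad s_j:=(2R)^{-j},\qquad y_0:=0,\qquad y_{j+1}:=y_j+8s_j\bar u_j,
\]
and let $\Omega_0:=\R^n$ and $\Omega_{j+1}:=\bar B(y_{j+1},s_j)$. Define
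\begin{equation}\label{nest}
f(x):=\|x\|^q+\sum_{j=0}^{J-1}\Big[s_j^q\,\Phi_j\Big(\frac{x-y_j}{s_j}\Big)-\|x-y_j\|^q\Big].
\end{equation}

\begin{proposition}\label{propf}
The function \eqref{nest} has the following properties.
\begin{enumerate}
\item[(a)] $f$ is $C^\infty$, $\|\nabla^qf\|\le C$, and $f(x)=\|x\|^q$ for $\|x\|\ge R$.
\item[(b)] $\|\nabla f\|\ge s_j^pg_j/10$ on $\Omega_j\setminus\Omega_{j+1}$, and $f(x)=f^*+s_{J-1}^{p-1}\|x-y_J\|^2$ on $\Omega_J$. In particular, $y_J$ is the only critical point.
\item[(c)] $f(0)-f^*\le C$ and $\{f\le f(0)\}\subseteq\bar B(0,R)$. For each $j<J$, we have $f-f^*\ge s_j^q/2$ outside $\Omega_{j+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The $j$th bracket in \eqref{nest} is supported in $\bar B(y_j,Rs_j)$, which for $j\ge1$ equals $\bar B(y_j,s_{j-1}/2)$. Moreover $\Omega_{j+1}\subseteq\bar B(y_j,9s_j)$. So the supports and the sets $\Omega_j$ are nested. By Lemma \ref{lemPhi} (a) and induction, $\|x\|^q$ plus the brackets with index less than $j$ equals $\|x-y_j\|^q+\text{const}$ on $\Omega_j$, for every $j<J$. Hence
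\begin{equation}\label{shell}
f(x)=s_j^q\,\Phi_j\Big(\frac{x-y_j}{s_j}\Big)+\text{const}\qquad\text{on }\Omega_j\setminus\bar B(y_{j+1},s_j/2).
\end{equation}
For $j=J-1$ this holds on all of $\Omega_{J-1}$. The interiors of these sets cover $\R^n$, so (a) and (b) follow from Lemma \ref{lemPhi} and the coercivity of $f$.

By (a) and Taylor's formula from the boundary of $\bar B(0,R)$, we have $|f|\le C$ on this ball. The only critical point is the minimizer, so the maximum over the ball is attained on its boundary. This gives $f(0)\le R^q$ and the first two claims in (c).

On the annulus $s_j/2\le\|x-y_{j+1}\|\le s_j$, the function $f$ equals $s_j^{q-a}\|x-y_{j+1}\|^a+\text{const}$ with $a\ge2$. So $f\ge f^*+s_j^q/2$ on the boundary of $\Omega_{j+1}$. Since $f$ is coercive and has no critical point outside $\Omega_{j+1}$, the same bound holds there.
\end{proof}

The last step is to show that a query reveals at most one new direction. The argument with random directions follows \cite{WS,Carmon}. For $i$ in block $j$, put $\delta_i:=\frac12s_j2^{-H_j/q}$, and let $\delta:=\min_i\delta_i$.

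\begin{proposition}\label{prophide}
There is $\lambda_0>0$, an absolute constant, with the following property. Let $n\ge T+64R^2T^2\delta^{-2}$. Consider a randomized algorithm that makes fewer than $T$ queries to the strong oracle for \eqref{nest}, with envelope parameters $\lambda\le\lambda_0$ if $p=1$. Then, for some choice of $u_1,\dots,u_T$, its output lies outside $\Omega_J$ with probability at least $3/4$.
\end{proposition}

\begin{proof}
Fix $k\le T$, in block $j$ say, and let
\[
U_k:=\{x:|\langle x,u_i\rangle|<\delta_i\text{ for all }i\ge k\}.
\]
Define $f_k$ from \eqref{nest} by dropping the brackets after the $j$th and replacing $\Phi_j$ by the right-hand side of \eqref{trunc}, truncated at $u_k$. Then $f_k$ is determined by $u_1,\dots,u_k$. The point $y_j$ is orthogonal to the blocks $j,j+1,\dots$, and $U_k$ does not meet $\Omega_{j+1}$. So Lemma \ref{lemPhi} (d) shows that
\begin{equation}\label{agree}
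f=f_k\qquad\text{on the open set }U_k\cup\{\|x\|>R\}.
\end{equation}

Call $x$ \emph{$k$-quiet} if $\|x\|>2R$, or if $|\langle x,u_i\rangle|<\delta_i/2$ for all $i\ge k$. Such points form an open set. We claim that the answer at a $k$-quiet point can be computed from $f_k$. For the derivatives of $f$ this follows from \eqref{agree}.

Let $p=1$ and consider an envelope query. We first show that
\begin{equation}\label{small}
|\langle\nabla f(x),u_i\rangle|\le C\delta_i\qquad(x\in U_k,\ i\ge k).
\end{equation}
Since $\nabla f$ is $C$-Lipschitz, we may assume that $\langle x,u_i\rangle=0$. For $i>k$, the function $f_k$ is even in this coordinate, so the derivative is zero. For $i=k$, only the dependence through $E$ contributes. By Lemma \ref{lemPhi} (d) that contribution is at most $s_jg_j=2\delta_k$. This proves \eqref{small}.

For small $\lambda_0$, the proximal subproblem is strongly convex. Its solution is the limit $w$ of the contracting iteration
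\[
w^0:=x,\qquad w^{l+1}:=x-\lambda\nabla f(w^l).
\]
Let $x$ be $k$-quiet. If $\|x\|>2R$ and $\lambda_0\le1/4$, every iterate is a multiple of $x$ by a factor in $[1/2,1]$. Otherwise \eqref{small} and induction give $|\langle w^l,u_i\rangle|\le3\delta_i/4$ for all $i\ge k$, provided that $C\lambda_0\le1/4$. In both cases the iterates and their limit lie in the set \eqref{agree}. So the same iteration with $f_k$ computes $w$, and hence $e_\lambda f$, near $x$. The claim follows.

Now draw $(u_1,\dots,u_T)$ uniformly among orthonormal systems and fix the random seed of the algorithm. Treat the output as one more query, and pad the run to $T$ queries. Consider the simulated run in which the $k$th answer is computed from $f_k$ as above, with a fixed default answer if this computation is undefined. Its $k$th query point $x^k$ depends only on $u_1,\dots,u_{k-1}$. Given these vectors, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $n-T$. By Chebyshev's inequality,
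\[
\mathbb P\big(\|x^k\|\le2R,\ |\langle x^k,u_i\rangle|\ge\delta_i/2\big)\le\frac{16R^2}{(n-T)\delta^2}.
\]
A union bound over at most $T^2$ pairs shows that, with probability at least $3/4$, every $x^k$ is $k$-quiet. On this event the simulated run is the true run, by induction on $k$.

No $k$-quiet point lies in $\Omega_J$, because $\|x\|\le R$ and $\langle x,u_T\rangle\ge7s_{J-1}$ on $\Omega_J$. Averaging over the seed and then choosing the system $(u_i)$ completes the proof.
\end{proof}

\section{Oracle complexity under the LSEB}\label{s4}

We begin with the upper bound. In model (M) the method is the proximal point algorithm. In model (T) it is the regularized Taylor method of \cite{NP,Birgin}, with the subproblem solved globally. For $p=1$ this is gradient descent.

\begin{theorem}\label{thup}
Let $\Delta\ge2\varepsilon$. In both models {\rm(T)} and {\rm(M)}, a deterministic algorithm finds $x$ with $f(x)-f^*\le\varepsilon$ using at most $C\big(I+\log(\Delta/\varepsilon)\big)$ queries.
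\end{theorem}

\begin{proof}
Start from $x_0=0$. In model (M), take $x_{k+1}\in P_{1/L}f(x_k)$. In model (T), let $x_{k+1}$ minimize the sum of the $p$th Taylor polynomial of $f$ at $x_k$ and $\frac{2L}{q!}\|\cdot-x_k\|^q$. Put $h_k:=x_{k+1}-x_k$ and $\varphi_k:=f(x_k)-f^*$. In both cases,
\begin{equation}\label{three}
\begin{gathered}
\varphi_{k+1}\le CL\,d^q(x_k,S),\qquad L\|h_k\|^q\le C(\varphi_k-\varphi_{k+1}),\\
d\big(0,\partial f(x_{k+1})\big)\le CL\|h_k\|^p.
\end{gathered}
\end{equation}
The first two inequalities come from comparing $x_{k+1}$, in the subproblem, with a nearest point of $S$ and with $x_k$. The third is the optimality condition of the subproblem. In model (T) we also use that the Taylor remainders of $f$ and $\nabla f$ are at most $L\|h\|^q/q!$ and $L\|h\|^p/p!$.

The values $f(x_k)$ do not increase, so \eqref{lseb} applies as long as they exceed $f^*$. If $\varphi_{k+2}>0$, then \eqref{three} and \eqref{lseb} give
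\[
\Big(\frac{\varphi_{k+2}}L\Big)^{\gamma/p}\le C\,d^{\gamma q/p}(x_{k+1},S)\le C(L\mu)^{q/p}\|h_k\|^q\le C(L\mu)^{q/p}\,\frac{\varphi_k-\varphi_{k+2}}L.
\]
That is, $\varphi_k-\varphi_{k+2}\ge c\,\varphi_{k+2}/K(\varphi_{k+2})$. Hence at most $C(1+K(v))$ steps reduce the gap from at most $v$ to at most $v/2$. Summing over the values $v=2^{-j}\Delta>\varepsilon$ proves the theorem.
\end{proof}

Our main result is the matching lower bound.

\begin{theorem}\label{thlow}
There is $C_0\ge2$, depending only on $p$ and $\gamma$, with the following property. Assume that
\begin{equation}\label{regime}
\Delta\ge C_0\varepsilon\qquad\text{and}\qquad K(v)\ge C_0\ \text{ for all }v\in[\varepsilon,\Delta].
\end{equation}
Then there are integers $T\ge cI$ and $n\le CT^3\Delta/\varepsilon$ such that, for every randomized algorithm making fewer than $T$ queries to the strong oracle, some $F\in C^\infty(\R^n)$ satisfies the following conditions.
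\begin{enumerate}
\item[(a)] $F\in\mathcal E(\gamma,\mu,\Delta)$ and $\nabla^pF$ is $L$-Lipschitz. If $\gamma\le p$, the inequality in \eqref{lseb} holds on all of $\R^n$.
\item[(b)] $F$ has exactly one critical point, and the Hessian there is positive definite.
\item[(c)] With probability at least $3/4$, the output $x$ satisfies $F(x)-F^*>\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A\ge1/\lambda_0$ be at least twice the constants in Proposition \ref{propf} (a) and (c). Put
\[
A_1:=\big(10A(4R)^\gamma\big)^{q/p},\qquad D:=(\Delta/L)^{1/q},\qquad v_j:=\Delta s_j^q,
\]
and take $C_0:=\max\{A_1,3A\}$. Let $J\ge1$ be the largest integer with $v_{J-1}>2A\varepsilon$. For $j<J$, let $H_j\ge0$ be the largest integer with
\begin{equation}\label{Hj}
A_12^{H_j}\le K(v_j).
\end{equation}
These integers exist by \eqref{regime}. With $f$ given by \eqref{nest}, define
\[
F(x):=\frac\Delta A\,f\Big(\frac xD\Big).
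\]
Proposition \ref{propf} gives $\|\nabla^qF\|\le L/2$, $F(0)-F^*\le\Delta$ and (b).

We next check the LSEB. Since $K(\Delta)^{p/q}=L\mu D^{p-\gamma}$, the inequality in \eqref{lseb} for $F$ at $Dx$ reads
\begin{equation}\label{goal}
A\|x-y_J\|^\gamma\le K(\Delta)^{p/q}\|\nabla f(x)\|.
\end{equation}
By Proposition \ref{propf} (c), it suffices to prove it for $\|x\|\le R$. Note that $K(\Delta)^{p/q}s_j^{p-\gamma}=K(v_j)^{p/q}$.

If $x\in\Omega_j\setminus\Omega_{j+1}$ and $\|x\|\le R$, then $\|x-y_J\|\le4Rs_j$. By Proposition \ref{propf} (b) and \eqref{Hj},
\[
K(\Delta)^{p/q}\|\nabla f(x)\|\ge\frac{s_j^\gamma}{10}\Big(\frac{K(v_j)}{2^{H_j}}\Big)^{p/q}\ge A(4Rs_j)^\gamma,
\]
which gives \eqref{goal}. If $x\in\Omega_J$, then $\|x-y_J\|\le s_{J-1}$ and
\[
K(\Delta)^{p/q}\|\nabla f(x)\|=2K(v_{J-1})^{p/q}s_{J-1}^{\gamma-1}\|x-y_J\|\ge A\|x-y_J\|^\gamma.
\]
Finally, if $\gamma\le p$ and $\|x\|\ge R$, then $\|\nabla f(x)\|\ge\|x\|^\gamma\ge2^{-\gamma}\|x-y_J\|^\gamma$, so \eqref{goal} holds there too. This proves (a).

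A query to $F$ is equivalent to a query to $f$. When $p=1$, an envelope of $F$ with parameter $\lambda\le1/L$ corresponds to an envelope of $f$ with parameter $\lambda L/A\le\lambda_0$. By Proposition \ref{propf} (c), we have $F-F^*\ge v_{J-1}/(2A)>\varepsilon$ outside $D\Omega_J$. So Proposition \ref{prophide} gives (c). Since
\[
\delta^{-2}\le4(T\Delta/\varepsilon)^{2/q}\le4T\Delta/\varepsilon,
\]
a dimension $n\le CT^3\Delta/\varepsilon$ is enough.

It remains to estimate $T$. By the maximality of $H_j$,
\[
T\ge\sum_{j<J}2^{H_j}\ge\frac1{2A_1}\sum_{j<J}K(v_j).
\]
The $v_j$ form a geometric sequence with $v_0=\Delta$ and $v_J\le2A\varepsilon$, and $K$ is a power function. Hence the last sum is at least $cI$.
\end{proof}

Under \eqref{regime} we have $\log(\Delta/\varepsilon)\le I$. Evaluating $I$ gives the following result.

\begin{corollary}\label{cormain}
Assume \eqref{regime}. In model {\rm(T)}, and with $p=1$ in model {\rm(M)},
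\[
N(\varepsilon)\asymp I\asymp(L\mu)^{\frac{p+1}p}\cdot
\begin{cases}
(\Delta/L)^{1-\gamma/p}&\text{if }1\le\gamma<p,\\
\log(\Delta/\varepsilon)&\text{if }\gamma=p,\\
(L/\varepsilon)^{\gamma/p-1}&\text{if }\gamma>p.
\end{cases}
\]
The same holds if the class is restricted to $C^\infty$ functions with exactly one critical point.
\end{corollary}

\begin{remark}
For $p=1$, the functions of Theorem \ref{thlow} are $L$-weakly convex. They are therefore prox-regular everywhere with constant $L$, as required in \cite[Proposition 3.1]{Wang}. Consider the $\rho$-weakly convex members of $\mathcal E(1,\mu,\Delta)$, with access to $P_\lambda f$ for all $\lambda<1/\rho$. Apply Theorem \ref{thlow} with $L=\rho$ and Theorem \ref{thup} with $L=2\rho$. When $\rho\mu$ and $\Delta/\varepsilon$ exceed an absolute constant, the complexity has the order $(\rho\mu)^2\log(\Delta/\varepsilon)$. The factor $(\rho\mu)^2$ has the order of $\rho$ times the constant in \eqref{conv}.
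\end{remark}

The construction also applies to stationary points. Carmon et al.\ \cite{Carmon} proved a lower bound of the following order when the global minimizers lie within distance $D$ of the starting point. They add a hidden well to a long chain, and the other stationary points are not restricted. Folding the chain removes these points.

\begin{corollary}
Let $LD^p/\varepsilon\ge C$. Every randomized algorithm that finds, in all dimensions and with probability at least $1/2$, a point with $\|\nabla F(x)\|\le\varepsilon$ needs at least $c(LD^p/\varepsilon)^{(p+1)/p}$ queries to the strong oracle. This holds even for $C^\infty$ functions with an $L$-Lipschitz $p$th derivative, exactly one critical point, and $\{F\le F(0)\}\subseteq\bar B(0,D)$. Here $c$ and $C$ depend only on $p$.
\end{corollary}

\begin{proof}
Take $J=1$, $D_1:=D/R$ and $F(x):=LD_1^qA^{-1}f(x/D_1)$, with $A$ as above. Outside $D_1\Omega_1$ we have $\|\nabla F\|\ge LD_1^p2^{-H_0p/q}/(10A)$. Choose the largest $H_0$ for which this exceeds $\varepsilon$, and apply Propositions \ref{propf} and \ref{prophide}.
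\end{proof}

The first example shows where the conversion of \cite{Wang} is attained, for the function and for its envelopes at the same time.

\begin{example}
Let $p=1$, let $F$ be the function in the proof of Theorem \ref{thlow}, and put $x_j:=Dy_j$ for $j<J$. By Lemma \ref{lemPhi} (d) with $k=1$, we have $\|\nabla\Phi_j(0)\|\le g_j$. So \eqref{shell}, the maximality in \eqref{Hj} and Proposition \ref{propf} (c) give
\[
\mu\|\nabla F(x_j)\|\le C(v_j/L)^{\gamma/2},\qquad F(x_j)-F^*\ge cv_j.
\]
Let $0\le\lambda\le1/L$, with $e_0F:=F$, and put $x:=x_j+\lambda\nabla F(x_j)$. The proximal point of $x$ is $x_j$. Hence $\nabla e_\lambda F(x)=\nabla F(x_j)$ and $e_\lambda F(x)\ge F(x_j)$, and therefore
\[
\big(e_\lambda F(x)-F^*\big)^{\gamma/2}\ge c\,L^{\gamma/2}\mu\,\|\nabla e_\lambda F(x)\|.
\]
At each of the scales $v_j$, this matches the exponent $\gamma/2$ and, up to a factor, the part $(\rho/2)^{\gamma/2}\mu$ of the constant in \cite[Proposition 3.1 (b)]{Wang}, with $\rho=L$.
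\end{example}

The second example shows that second derivatives do not remove the difference between the LSEB and the KL property.

\begin{example}
Let $p=2$ and $\gamma=1$, so that $K(v)=L\mu^{3/2}v^{1/2}$. Under such an error bound, cubic regularization eventually converges quadratically \cite{YueZhouSo}. Corollary \ref{cormain} gives the cost of the initial phase. If $K(\Delta)$ is large, reaching the gap $\varepsilon=C_0^2/(L^2\mu^3)$ takes a number of queries of order
\[
L\mu^{3/2}\Delta^{1/2},
\]
and cubic regularization is optimal. Under the KL inequality $f-f^*\le\frac\mu2\|\nabla f\|^2$, which implies the LSEB with constant $\mu$, the same method needs only $O(L^{1/2}\mu^{3/4}\Delta^{1/4})$ steps \cite{NP}. So the guarantee is squared here as well.
\end{example}

\section{Concluding remarks}\label{s5}

We have determined the dimension-free oracle complexity of minimization under the LSEB on the initial level set, in the regime \eqref{regime} and up to factors depending on $p$ and $\gamma$. For $p=1$ it agrees with the rate that follows from the KL inequality in \cite{Wang}, and neither randomization, nor uniqueness of the critical point, nor Moreau envelopes with parameter at most $1/L$ improve it. The result concerns a fixed level set. Each of our functions is strongly convex very close to its minimizer, so there is no conflict with the local equivalences in \cite{Rebjock}.

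Several questions remain. Our functions need a large dimension, and the complexity in a fixed dimension is not determined here. We have not treated the range in which $K(v)$ is small, which for $\gamma<p$ is the final, superlinear phase. It would also be of interest to know the complexity of first-order methods under the LSEB when higher derivatives are Lipschitz continuous but cannot be queried.

\end{document}
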